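# The Exact Price of Rademacher Symmetrization for φ-Mixing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent data, the expected generalization gap of any function class is at most twice its Rademacher complexity. We determine what replaces the factor two for non-stationary φ-mixing data, when the complexity is computed on the dependent sample itself. For every polynomial mixing rate, summable or not, the optimal factor is of order $(\log\log n)^2$. It is of order $\log\log n$ for geometric mixing, and we find the exact order on a scale of rates containing both. The lower bounds hold even with identical marginals. We deduce a data-dependent generalization bound for deep neural networks.

## 1 Introduction

Much of learning theory rests on one inequality. For independent observations, the largest gap between population loss and training loss is, on average, at most twice the Rademacher complexity. The inequality holds for every hypothesis class, and the complexity can be evaluated on the training sample. Norm-based bounds for deep networks, such as that of Bartlett et al. (2017), are obtained in this way.

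For dependent data, the usual approach cuts the sample into nearly independent blocks (Yu, 1994; Mohri and Rostamizadeh, 2008; Kuznetsov and Mohri, 2017). The number of blocks then replaces the sample size, which costs a power of $n$ under polynomial mixing. Do, Nguyen and Ho (2023) sought to avoid this loss. They state the classical inequality, with the factor two and the full sample, for non-stationary φ-mixing sequences, and apply it to neural networks when $\varphi(k)=O(1/k)$. Their proof swaps individual observations with those of an independent copy. Under dependence this changes the joint law, so the question of which inequality is true remains.

We answer that question up to constants. The complexity of the observed trajectory controls the gap for every class, but no constant factor suffices. In the regime studied by Do et al., the correct factor is $(\log\log n)^2$. One logarithm of $\log n$ comes from long runs of dependent observations. The other counts the time scales on which such runs can be nested.

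## 2 Setting and main results

**Setting:** The sample $Z=(Z_1,\dots,Z_n)$ takes values in a standard Borel space, and $n\ge16$. We assume neither stationarity nor the Markov property. Function classes are countable, and their members are integrable under each marginal.

**Definition 1.** The coefficient $\varphi(k)$ is the supremum of $|\mathbb P(A\mid B)-\mathbb P(A)|$ over all $t$, all $A\in\sigma(Z_i:i\ge t+k)$ and all $B\in\sigma(Z_i:i\le t)$ of positive probability.

**Definition 2.** Let $\varepsilon_1,\dots,\varepsilon_n$ be independent fair signs, independent of $Z$. Put
$$
\mathcal R_Z(\mathcal F)=\mathbb E_\varepsilon\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\varepsilon_if(Z_i),\qquad \mathcal R_n(\mathcal F)=\mathbb E\,\mathcal R_Z(\mathcal F),
$$
$$
\mathcal D_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\big(f(Z_i)-\mathbb Ef(Z_i)\big).
$$

Fix $\kappa,a>0$ and a mixing rate
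$$
\psi(k)=\kappa\,e^{-a(\log k)^\theta}\quad(0<\theta<\infty),\qquad\text{or}\qquad\psi(k)=\kappa\,e^{-ak}\quad(\text{written }\theta=\infty).
$$
The case $\theta=1$ is the polynomial rate $\kappa k^{-a}$. Define
$$
\Lambda_n=\begin{cases}(\log n)^{1-\theta}\log\log n,&0<\theta<1,\\ (\log\log n)^2,&\theta=1,\\ \log\log n,&1<\theta\le\infty.\end{cases}
$$
In the three theorems, $c$ and $C$ are positive constants depending only on $\psi$.

**Main results:** We begin with the symmetrization inequality.

**Theorem 1.** *If $\varphi\le\psi$, then every class $\mathcal F$ satisfies*
$$
\mathcal D_n(\mathcal F)\le C\Lambda_n\,\mathcal R_n(\mathcal F).
$$

There is no additive remainder, and no boundedness or entropy assumption. In particular, $\mathbb E\|\sum_i(Z_i-\mathbb EZ_i)\|\le C\Lambda_n\mathbb E\|\sum_i\varepsilon_iZ_i\|$ for integrable vectors in any separable Banach space.

**Remark 2.1.** For a class of complexity $\sqrt{d/n}$ and $\varphi(k)=k^{-a}$, blocks of length $q$ give $\sqrt{dq/n}+q^{-a}$, which is at best of order $(d/n)^{a/(2a+1)}$. Theorem 1 gives $\sqrt{d/n}\,(\log\log n)^2$ for every $a>0$.

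The closest earlier inequality we know is due to Dagan et al. (2019). It uses the Gaussian complexity of the dependent sample, but requires small logarithmic influences, so no observation may rule out a value of another. Chen et al. (2026) treat VC classes under Dobrushin's condition, and Deb and Mukherjee (2024) use bracketing entropy. Bertail and Portier (2019) and Hill (2025) attach one multiplier to each block. Truong (2022) states an inequality with an additive remainder for Markov chains. Lauer (2023) states one without any restriction on dependence, which fails when $Z_1=\dots=Z_n$.

The factor $\Lambda_n$ is optimal in all three regimes.

**Theorem 2.** *For all large $n$ there are a sequence with identical marginals and $\varphi\le\psi$, a finite class $\mathcal F$ of $[0,1]$-valued functions, and a number $\rho\ge n^{-1/4}$ such that*
$$
\mathcal R_n(\mathcal F)\le C\rho\qquad\text{and}\qquad\mathcal D_n(\mathcal F)\ge c\Lambda_n\rho .
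$$

**Remark 2.2.** By Lemma 6 below, the gap and $\mathcal R_Z$ in this example lie within $n^{-1/3}$ of their means with probability tending to one. Take the losses $1-f$ and any of our rates with $\psi(k)=O(1/k)$. Then Lemma 1 and Theorem 1 of Do et al. (2023), with the normalization used in their proofs, both fail. They still fail if the factor two is replaced by any $o(\Lambda_n)$.

Now let $Z_i=(X_i,Y_i)$, let $\Pi$ be the test distribution, and let $\mu_i$ be the total variation distance between the law of $Z_i$ and $\Pi$.

**Theorem 3.** *Assume $\varphi\le\psi$ and let $0<\delta<1$.*

*(a) Let $\ell$ be a loss with values in $[0,1]$, and let $\mathcal F_\ell$ be the loss class of a hypothesis space $\mathcal H$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
$$
\mathbb E_\Pi\,\ell(h(X),Y)\le\frac1n\sum_{i=1}^n\ell(h(X_i),Y_i)+\frac1n\sum_{i=1}^n\mu_i+C\Lambda_n\left(\mathcal R_Z(\mathcal F_\ell)+\sqrt{\frac{\log(2/\delta)}n}\right).
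$$

*(b) Fix a margin $\gamma>0$ and numbers $s_j,b_j>0$. Consider feed-forward networks of width at most $W$ whose $j$-th layer has a fixed $p_j$-Lipschitz activation vanishing at zero and a matrix $A_j$ with spectral norm at most $s_j$ and $\|A_j^T\|_{2,1}\le b_j$. With probability at least $1-\delta$, the misclassification probability under $\Pi$ of every such network exceeds its empirical $\gamma$-ramp loss by at most*
$$
\frac1n\sum_{i=1}^n\mu_i+C\Lambda_n\left(\frac{\sqrt{\sum_i\|X_i\|_2^2}}{\gamma n}\,T\log(2W)\log n+\sqrt{\frac{\log(2/\delta)}n}\right),
$$
*where $T=\big(\prod_js_jp_j\big)\big(\sum_j(b_j/s_j)^{2/3}\big)^{3/2}$.*

## 3 Proofs of main theorems

### 3.1 Proof of Theorem 1

We split the maximizing function into a part controlled by chaining and a part with small population $L^1$ norm. The second part may still be large on the sample. We control it by a coupling that replaces the usual swap with a ghost sample. This coupling (Lemmas 4 and 5) is the main new ingredient.

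Until the last step of this subsection, the state space is finite and $\varphi\le\psi_0$, where $\psi_0$ is positive, nonincreasing and satisfies
$$
\sum_{j\ge0}\sqrt{\psi_0(2^j)}\le10^{-3}.\tag{1}
$$
Constants are universal until then. Write $P$ for the law of $Z$, write $U$ for the uniform law on sign vectors, and put
$$
\nu(g)=\sum_i\mathbb Eg(Z_i),\qquad S(g)=\sum_ig(Z_i)-\nu(g).
$$
For a random function $g$, the quantity $\nu(g)$ integrates over the argument only.

**Lemma 1.** *There is $c_1>0$ such that, whenever $|g|\le c_1$,*
$$
\log\mathbb Ee^{S(g)}\le C(1+\nu(g^2)),\qquad\log\mathbb Ee^{\sum_i\varepsilon_ig(Z_i)}\le C(1+\nu(g^2)).\tag{2}
$$
*There is $c_2>0$ such that, whenever $0\le g\le1$,*
$$
\mathbb Ee^{-\sum_ig(Z_i)}\le Ce^{-c_2\nu(g)}.\tag{3}
$$

*Proof.* We combine a variance bound of the type proved by Utev (1991) with a restart argument as in Peligrad (1985).

Let $B(l)\le l$ be the least constant such that $\operatorname{Var}\sum_{i\in I}g(Z_i)\le B(l)\sum_{i\in I}\mathbb Eg(Z_i)^2$ for all $g$ and all intervals $I$ of length $l$. For large $l$, the middle third of $I$ contains at least $\sqrt l/4$ disjoint intervals of length $k=\lfloor\sqrt l\rfloor$. One of them carries at most a fraction $4/\sqrt l$ of the sum of second moments. The sums to its left and right have correlation at most $2\sqrt{\varphi(k)}$ (Ibragimov, 1962). Hence
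$$
\sqrt{B(l)}\le\big(1+\sqrt{\varphi(k)}+2l^{-1/4}\big)\max_{l'\le2l/3}\sqrt{B(l')}.
$$
Iterating and using (1) gives $B(l)\le B$ for a universal $B\ge1$.

Let $c_1=1/(50\sqrt B)$. Split $\{1,\dots,n\}$ into at most $1+\nu(g^2)/c_1^2$ intervals $I$ with $\sum_{i\in I}\mathbb Eg(Z_i)^2\le2c_1^2$. By Chebyshev's inequality, the centered sum over any subinterval of $I$ exceeds $1/3$ in absolute value with probability at most $0.008$. Given the past of that subinterval, the probability is at most $0.01$.

By stopping at the first crossing, the partial sums started at any point of $I$ leave $[-2/3,2/3]$ within $I$ with conditional probability at most $1/99$. Each summand has absolute value at most $1/3$. Restarting after each crossing shows that the centered sum $S_I$ satisfies $\mathbb P(|S_I|>j\mid\text{past})\le99^{-j}$ for integers $j\ge0$. Thus $\mathbb E[e^{S_I}\mid\text{past}]\le3$, which proves the first bound in (2).

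For the second, average over the signs and apply the first bound to $g^2/2$. For (3), apply the first bound to $-\lambda g$ with a small universal $\lambda>0$. ∎

The next lemma is Theorem 1.1 of Bednorz and Latała (2014), combined with Talagrand's majorizing measure theorem (equation (1) in their paper).

**Lemma 2.** *Let $(t_f)_{f\in\mathcal F}$ be finitely many vectors in $\mathbb R^n$, and let $b=\mathbb E\max_f\langle\varepsilon,t_f\rangle$. There are decompositions $t_f=t_f'+t_f''$ and successively finer partitions $\mathcal A_k$ of $\mathcal F$, with $|\mathcal A_k|\le2^{2^k}$, such that for every $f$*
$$
\|t'_f\|_1\le Cb,\qquad\sum_{k\ge0}2^{k/2}\delta_k(f)\le Cb.
$$
*Here $\delta_k(f)$ is the Euclidean diameter of the set of $t''_g$ with $g$ in the cell of $\mathcal A_k$ containing $f$.*

Lemma 3 adapts the decomposition method of Bednorz and Martynek (2022) and Talagrand (2021), including Fernique's idea of using the law of the maximizer. The randomized chain follows Asadi et al. (2018) and Zhou et al. (2022).

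**Lemma 3.** *Let $\mathcal F$ be finite, with $0\in\mathcal F$, $|f|\le1$ on $\mathcal F$, and $n\mathcal R_n(\mathcal F)\le1$. Let $\hat f\in\mathcal F$ be a function of $Z$. Let $(Z',\varepsilon)\sim P\otimes U$ be coupled with $Z$ in any way. From $\hat f$ and independent randomness one can construct a function $u$ with $|u|\le6$ and*
$$
\mathbb E\,\nu(|\hat f-u|)\le C,\qquad|\mathbb ES(u)|\le C,\qquad\Big|\mathbb E\sum_i\varepsilon_iu(Z'_i)\Big|\le C.
$$

*Proof.* Let $\mu$ be the law of $\hat f$. For $j\ge0$ and a path $z$, put
$$
d_j^z(f,g)=\sum_i\min\{1,4^j(f-g)^2(z_i)\},\qquad\Phi_j^z=-\sum_f\mu(f)\log\sum_g\mu(g)e^{-d_j^z(f,g)}.
$$
Let $d_j=\mathbb Ed_j^Z$, and define $\Phi_j$ by the same formula with $c_2d_j$ in place of $d_j^z$. We first prove
$$
\sum_{j\ge0}2^{-j}\Phi_j\le C.\tag{4}
$$

Apply Lemma 2 to $t_f=(f(z_i))_i$. Let $k_j(f)$ be the least $k$ with $4^j\delta_k(f)^2\le2^k$. For fixed $j$, the cells reached at these indices partition $\mathcal F$. Give a cell reached at index $k$ the weight $2^{-2^k-k-1}$. The weights sum to at most one, so the partition has $\mu$-entropy at most $2\sum_f\mu(f)2^{k_j(f)}$. Restrict the inner sum in $\Phi_j^z$ to the cell of $f$ and use Jensen's inequality. This gives
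$$
\Phi_j^z\le\sum_f\mu(f)\Big[5\cdot2^{k_j(f)}+6\sum_i\min\{1,4^j(t'_{f,i})^2\}\Big].
$$
If $k_j(f)=k\ge1$, then $2^{-j}<2^{-(k-1)/2}\delta_{k-1}(f)$. Therefore
$$
\sum_j2^{-j}2^{k_j(f)}\le2+4\sum_k2^{k/2}\delta_k(f).
$$
Also $\sum_j2^{-j}\min\{1,4^jx^2\}\le4|x|$. It follows that $\sum_j2^{-j}\Phi_j^z\le C(1+n\mathcal R_z(\mathcal F))$. Jensen's inequality and (3) give $\Phi_j\le\mathbb E\Phi_j^Z+C$, which proves (4).

Next, Khintchine's inequality and $0\in\mathcal F$ give $\mathbb E(\sum_if(Z_i)^2)^{1/2}\le3$ for each $f\in\mathcal F$. So $\sum_if(Z_i)^2\le36$ with probability at least $1/2$, and (3) yields $\nu(f^2)\le C$.

Given $\hat f$, draw $g_0,g_1,\dots$ independently, with the law of $g_j$ proportional to $\mu(g)e^{-c_2d_j(\hat f,g)}$. Let $I_j$ be the expected relative entropy of this conditional law with respect to $\mu$. Put $g_{-1}=0$, $I_{-1}=0$ and $\Delta_j=\min\{1,4^j(\hat f-g_j)^2\}$. For $j\ge0$ we have $I_j+c_2\mathbb E\nu(\Delta_j)=\Phi_j$. Consequently
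$$
\sum_{j\ge-1}2^{-j}\big(I_j+\mathbb E\nu(\Delta_j)\big)\le C.\tag{5}
$$

Let $h_j$ be $g_j-g_{j-1}$ clipped to $[-3\cdot2^{-j},3\cdot2^{-j}]$, and let $u=\sum_{j\ge0}h_j$. Pointwise,
$$
4^jh_j^2\le9(\Delta_j+\Delta_{j-1}),\qquad|\hat f-u|\le8\sum_{j\ge0}2^{-j}\Delta_j .
$$
For the second inequality, let $s$ be the first index with $\Delta_s=1$ at the given point. No clipping occurs before $s$, so $|\hat f-u|\le2^{1-s}+6\cdot2^{-s}$. If there is no such index, then $u=\hat f$ at that point. By (5), $\mathbb E\nu(|\hat f-u|)\le C$.

Finally, let $X(h)$ be either $\pm S(h)$ or $\pm\sum_i\varepsilon_ih(Z_i')$. The joint law of $(X,g_{j-1},g_j)$ has relative entropy at most $I_{j-1}+I_j$ with respect to the product of its three marginals. Apply the variational inequality for relative entropy, and (2) for the function $c_12^jh_j/3$. We obtain
$$
\mathbb EX(h_j)\le C2^{-j}\big(1+I_{j-1}+I_j+4^j\,\mathbb E\nu(h_j^2)\big).
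$$
Summing over $j$ and using (5) completes the proof. ∎

We now construct the coupling on one block of times. To reproduce a group of $2^j$ observations with all signs positive costs a probability factor $2^{-2^j}$. We pay for it by omitting $2^j-1$ later observations, each of which was unlikely to occur.

**Lemma 4.** *Let $B$ be an interval and $(\mathcal G_t)_{t\in B}$ a filtration on a finite probability space. Let $Z_B$ be an adapted sequence, and let $A\subset B$ be a random set with $\{t\in A\}\in\mathcal G_t$ and $|A|<2^J$, where $J\ge1$ is an integer. Let $G$ be an event and $q$ a probability law with $\mathbb P(G,Z_B=z)\le2q(z)$ for all $z$. Suppose that, on $\{t\in A\}$,*
$$
\mathbb P(G^c\mid\mathcal G_t)\le\tfrac14,\qquad\mathbb P(\max A>t\mid\mathcal G_t)\le\tfrac14 .
$$
*From $\mathcal G_{\max B}$ and an independent uniform variable one can construct $(Z'_B,\varepsilon_B)\sim q\otimes U$ such that, for every $g$,*
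$$
\Big|\sum_{i\in A}g(Z_i)-16J\,\mathbb E\Big[\sum_{i\in B}\varepsilon_ig(Z_i')\Bigm|\mathcal G_{\max B}\Big]\Big|\le2\,\mathbb E\sum_{i\in A}|g(Z_i)| .
$$

*Proof.* A *node* $\pi$ is a time $t$ together with an atom of $\mathcal G_t$, of positive probability $\mathbb P(\pi)$, on which $t\in A$. For $0\le j<J$, let $A_{\pi,j}$ consist of the last $2^j$ points of $A$ up to and including $t$, or all of them if there are fewer. This set and the observations on it are determined by $\pi$.

Let $H_{\pi,j}$ be the event that the atom occurs and exactly $2^j-1$ points of $A$ follow $t$. For each outcome, at most $J$ of these events occur, and the corresponding sets $A_{\pi,j}$ partition $A$. Conditioning at successive points of $A$ gives
$$
\mathbb P(H_{\pi,j})\le4^{1-2^j}\,\mathbb P(\pi).
$$
The events $T_\pi=H_{\pi,0}\cap G$ are pairwise disjoint, and $\mathbb P(T_\pi)\ge\mathbb P(\pi)/2$.

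Define a law $Q_{\pi,j}$ on paths and signs as follows. The path has the law of $Z_B$ given $T_\pi$. The signs equal $+1$ on $A_{\pi,j}$ and are independent and fair elsewhere. The measure $\bar Q=\sum_{\pi,j}\mathbb P(H_{\pi,j})Q_{\pi,j}$ satisfies
$$
\bar Q(z,e)\le2\Big(\sum_{j\ge0}4^{1-2^j}2^{2^j}\Big)\sum_\pi\mathbb P(T_\pi,Z_B=z)\,U(e)\le16\,q(z)U(e).
$$
Let $\alpha=1/(16J)$. The measure $\alpha\bar Q$ has mass $\beta\le1/16$, and $Q_0=(q\otimes U-\alpha\bar Q)/(1-\beta)$ is a probability law.

For each event $H_{\pi,j}$ that occurs, draw $(Z'_B,\varepsilon_B)$ from $Q_{\pi,j}$ with probability $\alpha$. With the remaining probability, draw it from $Q_0$. The resulting law is $\alpha\bar Q+(1-\beta)Q_0=q\otimes U$.

Under $Q_{\pi,j}$, the signed sum has mean $\sum_{i\in A_{\pi,j}}g(Z_i)$, evaluated on $\pi$. Under $q\otimes U$ it has mean zero. Its mean under $Q_0$ is therefore $-\frac\alpha{1-\beta}\mathbb E\sum_{i\in A}g(Z_i)$. Adding the contributions and dividing by $\alpha$ proves the claim. ∎

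We apply Lemma 4 on a sequence of time scales. Define
$$
L_0=1,\qquad\eta_r=\psi_0(L_r),\qquad L_{r+1}=L_r\lfloor\eta_r^{-1/2}\rfloor,\qquad R=\min\{r\ge1:L_r\ge n\}.
$$
Let $J_r$ be the least integer with $2^{J_r}\ge1+\log_4(1/\eta_r)$, and put $K=32\sum_{r<R}J_r$.

**Lemma 5.** *There are a coupling of $Z$ with $(Z',\varepsilon)\sim P\otimes U$ and a function $N\ge0$ with $\mathbb EN(Z)\le1$ such that, for every $g$,*
$$
\Big|\sum_ig(Z_i)-K\,\mathbb E\Big[\sum_i\varepsilon_ig(Z_i')\Bigm|Z\Big]\Big|\le K\nu(|g|)+N(Z)\|g\|_\infty .
$$

*Proof.* Take independent uniform seeds, one for each use of Lemma 4, independent of $Z$. Let $\mathcal G_t$ be generated by the seeds and $Z_1,\dots,Z_t$. We construct adapted sets $\{1,\dots,n\}=A_0\supset A_1\supset\dots\supset A_R$, where $A_r$ uses only seeds of levels below $r$. They will satisfy, for $r\ge1$ and $t\ge0$,
$$
\mathbb P\big(A_r\cap(t,t+2L_r]\ne\emptyset\mid\mathcal G_t\big)\le50\sum_{r'<r}\sqrt{\eta_{r'}}\le\tfrac14 .\tag{6}
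$$
The last inequality follows from (1) and $L_r\ge2^r$.

*Construction at level $r$.* Cut time into blocks $B_b=((b-1)L_r,bL_r]\cap\{1,\dots,n\}$. We build one ghost sequence on the odd blocks and another on the even blocks, from left to right. For $B=B_b$, put $s=\max\{0,(b-2)L_r\}$ and consider three laws:

- $p_0$ is the marginal law of $Z_B$;
- $p$ is the law of $Z_B$ given $\mathcal G_s$;
- $q$ is the law of block $B$ under $P$, given that the earlier blocks of the same parity equal the ghost values already constructed.

All three are determined by $Z_1,\dots,Z_s$ and earlier seeds. Both $p$ and $q$ are within $\eta_r$ of $p_0$ in total variation. Let
$$
G=\big\{p(Z_B)\le2\min(p_0(Z_B),q(Z_B))\big\}.
$$
Since $p\{p>2p'\}\le2\|p-p'\|_{\rm TV}$ for any law $p'$, we have $\mathbb P(G^c\mid\mathcal G_s)\le6\eta_r$.

Let $A$ consist of those $t$ among the first $2^{J_r}-1$ points of $A_r\cap B$ for which $\mathbb P(G^c\mid\mathcal G_t)\le1/4$. Define $A_{r+1}\cap B=(A_r\cap B)\setminus A$.

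Given $Z_1,\dots,Z_s$ and the earlier seeds, the hypotheses of Lemma 4 hold. The condition on $\max A$ follows from (6) if $r\ge1$, and is trivial if $r=0$ because blocks are then single points. Use Lemma 4 to generate $(Z_B',\varepsilon_B)$. By the choice of $q$, each of the two ghost sequences has the law of $Z$ restricted to its blocks, with independent fair signs.

For $t\in B$ and any state $x$,
$$
\mathbb P(t\in A,Z_t=x\mid\mathcal G_s)\le\tfrac43\,\mathbb P(G,Z_t=x\mid\mathcal G_s)\le\tfrac83\,\mathbb P(Z_t=x).
$$
Thus the errors in Lemma 4, summed over all blocks of level $r$, total at most $\frac{16}3\nu(|g|)$.

*Verification of (6).* By Doob's inequality, $\max_{t\in B}\mathbb P(G^c\mid\mathcal G_t)$ exceeds $1/4$ with probability at most $24\eta_r$, given $\mathcal G_s$. The event $|A_r\cap B|\ge2^{J_r}$ is impossible for $r=0$. For $r\ge1$, (6) bounds its conditional probability by $4^{1-2^{J_r}}\le\eta_r$. Hence
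$$
\mathbb P(A_{r+1}\cap B\ne\emptyset\mid\mathcal G_s)\le25\eta_r.\tag{7}
$$

Let $r\ge1$. On $(t,t+2L_r]$ use $A_{r+1}\subset A_r$ and (6). The interval $(t+2L_r,t+2L_{r+1}]$ meets at most $2\eta_r^{-1/2}$ blocks, and each has $s\ge t$. By (7) they contribute at most $50\sqrt{\eta_r}$. This proves (6) for $r+1$.

For $r=0$, (7) handles every time $i\ge t+2$. The event $t+1\in A_1$ says that $Z_{t+1}$ lies in a $\mathcal G_t$-measurable set of $p$-measure at most $6\eta_0$. The law of $Z_{t+1}$ given $\mathcal G_t$ is within $2\eta_0$ of $p$, so this event has conditional probability at most $8\eta_0$. A union bound over $2L_1$ times proves (6) for $A_1$.

*Combining the levels.* Extend each of the $2R$ ghost sequences to all times, using the conditional law under $P$ and fresh fair signs. The added terms have conditional mean zero given $Z$. Independently select one of these sequences, giving each of the two at level $r$ probability $16J_r/K$. The selected pair has law $P\otimes U$.

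Sum the inequalities of Lemma 4 and average over the seeds. This gives the claim with $N(Z)=\mathbb E[|A_R|\mid Z]$, since $\frac{16}3R\le K$. Finally, (6) and $L_R\ge n$ give $\mathbb E|A_R|\le\sum_{k\ge1}4^{-k}\le1$. ∎

We can now prove that (1) implies
$$
\mathcal D_n(\mathcal F)\le CK\,\mathcal R_n(\mathcal F).\tag{8}
$$
By monotone convergence and $L^1$ approximation by simple functions, it suffices to treat a finite class on a finite state space. Discretizing the observations does not increase $\varphi$. Subtracting a fixed member from every function changes neither side, so assume $0\in\mathcal F$.

Let $F=\max_f|f|$. Then $\mathbb E\max_iF(Z_i)\le2n\mathcal R_n$. The case $\mathcal R_n=0$ is therefore trivial, and otherwise we rescale so that $n\mathcal R_n=1/8$. For $x\ge1$, some $F(Z_i)$ exceeds $x$ with probability at most $1/4$. After each exceedance, another occurs with conditional probability at most $1/4+\varphi(1)\le1/2$. Hence
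$$
\nu(\mathbf 1_{F>x})\le2\,\mathbb P\big(\max_iF(Z_i)>x\big),
$$
and integration gives $\nu(F\mathbf 1_{F>1})\le1/2$. Replacing each $f$ by $f\mathbf 1_{F\le1}$ thus changes $n\mathcal D_n$ by at most one, and it does not increase $\mathcal R_n$.

Let $\hat f$ maximize $S$ over the truncated class. Take $(Z',\varepsilon)$ from Lemma 5 and $u$ from Lemma 3, and put $v=\hat f-u$. Then $|v|\le7$, $\mathbb E\nu(|v|)\le C$, and
$$
\mathbb E\sum_i\varepsilon_iv(Z_i')\le n\mathcal R_n+\Big|\mathbb E\sum_i\varepsilon_iu(Z_i')\Big|\le C.
$$
Given $Z$, the function $v$ is independent of $(Z',\varepsilon)$, so Lemma 5 applies with $g=v$. Therefore
$$
\mathbb ES(\hat f)\le\mathbb ES(u)+K\,\mathbb E\sum_i\varepsilon_iv(Z_i')+(K+1)\,\mathbb E\nu(|v|)+7\le CK.
$$
This proves (8).

It remains to pass to the rate $\psi$, and constants may now depend on it. A geometric rate is dominated by a rate with $\theta=2$, so let $\theta<\infty$. Split the indices into residue classes modulo $m$. Each subsequence has coefficients at most
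$$
\psi(mk)\le\psi_0(k):=\kappa\,e^{-\frac a2(\log m)^\theta}e^{-\frac a2(\log k)^\theta},
$$
and (1) holds for a large $m=m(\psi)$. The unnormalized deviations are subadditive over the subsequences, and each subsequence has unnormalized Rademacher complexity at most $n\mathcal R_n$. So it suffices to show $K\le C\Lambda_n$.

Put $x_r=\log L_r$. Then $x_{r+1}\ge x_r+c(1+x_r^\theta)$ and $J_r\le C\log(2+x_r)$. For $\theta\le1$, at most $C2^{i(1-\theta)}$ of the $x_r$ lie in $[2^i,2^{i+1})$. Hence
$$
K\le C\sum_{0\le i\le\log_2\log n}(1+i)\,2^{i(1-\theta)}\le C\Lambda_n .
$$
For $\theta>1$, the numbers $\log x_r$ grow at least geometrically after boundedly many steps. Since $x_{R-1}<\log n$, we get $K\le C\log\log n$. ∎

### 3.2 Proof of Theorem 2

We construct nested runs in which each run repeats a record of everything nested inside it. A function fitted to the sample gains at every level. A function fitted to the signs can gain at essentially one level along each branch, because matching a run fixes all its choices inside that run.

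**The sequence.** Fix an integer $b\ge3$ with $4b^{-k}\le\psi(k)$ for all $k\ge1$. Let $16\le T_1\le\dots\le T_R$ be integers, chosen below, and let $N_r=r^6T_r^3$. Define intervals of time recursively:

- a $0$-module is empty;
- an $r$-trial consists of $N_r$ consecutive $(r-1)$-modules, followed by $T_r$ times called its *run*;
- an $r$-module consists of $b^{2T_r}$ consecutive $r$-trials.

An $r$-trial has length $l_r'=N_rl_{r-1}+T_r$, and an $r$-module has length $l_r=b^{2T_r}l_r'$, with $l_0=0$. Place $m=\lfloor n/l_R\rfloor$ consecutive $R$-modules in $\{1,\dots,n\}$.

Let $M>2^{n+1}$ be a power of $b$, as large as needed. Each trial $\tau$ has two coordinates, a *label* and a *clock*. Let $E$ be the set of all coordinates, and let $\omega$ be uniform on $\mathbb Z_M^E$. The clock of an $r$-trial determines a lifetime $h_\tau\in\{0,\dots,T_r\}$ with
$$
\mathbb P(h_\tau\ge k)=b^{-T_r-k},\qquad1\le k\le T_r.
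$$
The first $h_\tau$ times of its run are *alive*. Let $E_\tau$ contain the label of $\tau$ and both coordinates of every trial strictly inside $\tau$. For a time $i$ in a run, write $\tau(i)$ for the trial of that run.

Define $Z_i\in\mathbb Z_M^E$ by $Z_i(e)=\omega(e)+2^i$ if $i$ is alive and $e\in E_{\tau(i)}$. In all other cases, $Z_i(e)$ is a fresh uniform variable. Since $E_\tau$ omits the clock of $\tau$, every $Z_i$ is uniform.

**Mixing.** Fix $t$ and $k$. Let $\mathcal G$ be generated by the labels of trials started by time $t$, the clocks of trials finished by time $t$, and the alive indicators and fresh variables up to time $t$. It determines $Z_1,\dots,Z_t$.

Modify $(Z_i)_{i\ge t+k}$ by treating as dead the runs of all trials that start by $t$ and finish after $t$. The modified sequence is independent of $\mathcal G$. At most one run contains $t$, and it is alive at $t+k$ with conditional probability at most $b^{-k}$. At each level $r$, at most one trial has started but has not reached its run. It can matter only if $l_r'\ge k$, and then with conditional probability at most $b^{-T_r}$. Hence
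$$
\varphi(k)\le2b^{-k}+2\sum_{r:\,l_r'\ge k}b^{-T_r}.
$$
So $\varphi\le\psi$ provided that
$$
\sum_{r\le R}b^{-T_r}/\psi(l_r')\le1/4.\tag{9}
$$

**The class.** Given $w\in\mathbb Z_M^E$, choose in each module the first trial with the longest lifetime according to $w$. A trial is *selected* if it and all trials containing it are chosen. If $i$ is the $k$-th time in the run of a selected $r$-trial, put
$$
a_i(w)=\frac1{N_{r+1}\cdots N_R}\cdot\frac1{T_r-k+\sqrt{T_r}} .
$$
Put $a_i(w)=0$ at all other times. Define
$$
f_w(x)=\sum_ia_i(w)\,\mathbf 1\{x(e)=w(e)+2^i\text{ for all }e\in E_{\tau(i)}\},\qquad\mathcal F=\{\min(1,f_w):w\in\mathbb Z_M^E\}.
$$

**The deviation.** For fixed $w$ we have $\sum_i\mathbb Ef_w(Z_i)\le n^2/M$. On the other hand, $\min(1,f_\omega(Z_i))\ge a_i(\omega)$ at every alive time. An $r$-module contains an $r$-trial of full lifetime with probability at least $1/2$, independently of the clocks at higher levels. Also $\sum_{k=1}^{T}(T-k+\sqrt T)^{-1}\ge\frac12\log T$. Therefore
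$$
n\mathcal D_n(\mathcal F)\ge\frac m4\sum_{r\le R}\log T_r-\frac{n^2}M.\tag{10}
$$

**The Rademacher complexity.** Composing with a $1$-Lipschitz map cannot increase Rademacher complexity (Bednorz and Latała, 2014, Theorem 2.2), so we may work with the $f_w$. Call $(i,i')$ a *hit* for $w$ if $a_i(w)>0$ and $Z_{i'}=w+2^i$ on $E_{\tau(i)}$. Then
$$
\sum_{i'}\varepsilon_{i'}f_w(Z_{i'})=\sum_{\text{hits }(i,i')}a_i(w)\,\varepsilon_{i'} .
$$

Suppose that $Z_{i'}(e)-2^i=Z_{j'}(e)-2^j$ for distinct pairs $(i,i')$ and $(j,j')$. Then $i'\ne j'$. The probability that the equality holds with one of the two entries fresh is at most $1/M$. If neither is fresh, then $2^{i'}+2^j=2^{j'}+2^i$, which forces $i=i'$ and $j=j'$. So, outside an event of probability at most $|E|n^4/M$, the following holds for every $w$:

> (∗) If $(i,i')$ and $(j,j')$ are distinct hits and $E_{\tau(i)}\cap E_{\tau(j)}\ne\emptyset$, then $i=i'$, $j=j'$, and both times are alive.

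Within an $r$-module, normalize the weights by multiplying them by $N_{r+1}\cdots N_R$. By induction, the normalized weights sum to at most $rT_r$ and their squares sum to at most one. For an $r$-trial $\tau$, let $V_\tau$ be the normalized sum of $a_i(\omega)\varepsilon_i$ over the alive times in $\tau$, computed as though $\tau$ were selected. Put $x_0=\sqrt{6\log(2b)}$. Set $\Gamma=x_0$ on $0$-modules and, for an $r$-module $\mathcal M$,
$$
\Gamma(\mathcal M)=\max_\tau\ \max\Big\{V_\tau,\ \frac1{N_r}\sum_{\mathcal M'}\Gamma(\mathcal M')\Big\}.
$$
Here $\tau$ ranges over the $r$-trials of $\mathcal M$, and $\mathcal M'$ over the $(r-1)$-modules of $\tau$. The variable $\Gamma(\mathcal M)$ lies in $[x_0,x_0+rT_r]$ and depends only on the clocks and signs inside $\mathcal M$.

Under (∗), for every $w$, the normalized contribution of the hits $(i,i')$ with $i\in\mathcal M$ is at most $\Gamma(\mathcal M)$. To see this by induction, let $\tau$ be the trial chosen by $w$. There are three cases.

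1. No hit has $i$ in the run of $\tau$. Then the induction hypothesis bounds the contribution by the average of the $\Gamma(\mathcal M')$.
2. There is such a hit, and it is the only hit with $i\in\tau$. Then the contribution is at most $1\le x_0$.
3. There is such a hit and at least one more hit with $i\in\tau$. By (∗), all these hits have $i=i'$ alive. Hence $w=\omega$ on $E_\tau$, and the contribution equals $V_\tau$.

Given the clocks, $V_\tau$ is a Rademacher sum. Put $d=T_r-h_\tau$ if $h_\tau\ge1$, and $d=2T_r$ otherwise. The conditional variance of $V_\tau$ is at most
$$
\frac2{d+\sqrt{T_r}}+\frac1{N_r}\le\frac3{d+\sqrt{T_r}}.
$$
The expected number of $r$-trials of $\mathcal M$ with a given $d$ is at most $b^d$. For $x\ge x_0$, therefore,
$$
\mathbb P\big(\max_\tau V_\tau>x\big)\le\sum_{d\ge0}b^de^{-x^2(d+\sqrt{T_r})/6}\le2e^{-x^2\sqrt{T_r}/6}.
$$
Integration gives $\mathbb E(\max_\tau V_\tau-x_0)_+\le e^{-\sqrt{T_r}}$.

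Let $\gamma_r$ be the mean of $\Gamma$ on an $r$-module. Each average in the definition of $\Gamma$ is at least $x_0$, and its terms are independent. Hoeffding's maximal inequality yields
$$
\gamma_r\le\gamma_{r-1}+rT_r\sqrt{\frac{\log b^{2T_r}}{2N_r}}+e^{-\sqrt{T_r}}=\gamma_{r-1}+\frac{\sqrt{\log b}}{r^2}+e^{-\sqrt{T_r}} .
$$
For $M$ large enough, the failure of (∗) is negligible, and we obtain
$$
n\mathcal R_n(\mathcal F)\le Cm\Big(1+\sum_{r\le R}e^{-\sqrt{T_r}}\Big).\tag{11}
$$

**The parameters.** For $1<\theta\le\infty$, take $R=1$ and $T_1=\lfloor\log n/(10\log b)\rfloor$. Then $l_1'=T_1$, so (9) holds by the choice of $b$. For large $n$ we have $l_1\le n^{1/4}/2$ and $\log T_1\ge c\Lambda_n$.

For $\theta\le1$, let $R$ be maximal with $l_R\le n^{1/4}/2$, where the $T_r$ are as follows and $B$ is a large integer depending on $\psi$. The recursion for the lengths gives
$$
\log l_r'\le C\sum_{s<r}T_s+C\sum_{s\le r}\log(sT_s),\qquad\log l_r\le\log l_r'+CT_r,
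$$
with $C$ independent of $B$.

- If $\theta=1$, take $T_r=B^r$. Then $\log l_r'\le CT_r(\log B)/B$ and $R\ge c\log\log n$. Also $\sum_r\log T_r\ge cR^2$.
- If $\theta<1$, take $T_r=\lceil Br^{\theta/(1-\theta)}\rceil$. Then $\log l_r\le CBr^{1/(1-\theta)}$ and $R\ge c(\log n)^{1-\theta}$. Also $\sum_r\log T_r\ge cR\log R$.

In both cases $a(\log l_r')^\theta\le T_r/2$ for all $r$ once $B$ is large. The $r$-th term of (9) is then at most $\kappa^{-1}e^{-T_r/2}$, so (9) holds for large $B$.

In every regime, $\sum_re^{-\sqrt{T_r}}\le C$ and $\sum_r\log T_r\ge c\Lambda_n$. The theorem follows from (10) and (11), with $\rho=m/n\ge n^{-1/4}$. ∎

### 3.3 Proof of Theorem 3

The concentration inequality of Mohri and Rostamizadeh (2010) carries the factor $1+2\sum_{k\le n}\varphi(k)$, which is too large for slow rates. A doubling argument, modeled on the classical variance estimates for mixing sums, removes it.

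**Lemma 6.** *Let $\varphi\le\psi$, and let $F$ be a measurable function that changes by at most one when one coordinate is changed. Then $\mathbb Ee^{\lambda(F(Z)-\mathbb EF(Z))}\le e^{C\lambda^2n}$ for all real $\lambda$.*

*Proof.* Call such functions Lipschitz, and pad the sequence with constants. Say that $X$ has parameter $s$ if $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2s^2/2}$ for all $\lambda$. Such a variable has variance at most $s^2$, and parameters are subadditive by Hölder's inequality. Let $s(l)\le l$ be the least parameter valid for every Lipschitz function of $l$ consecutive observations, conditionally on almost every past.

Choose $k\le l$ with $\psi(k)\le1/4$. Freezing the first $k$ arguments changes such a function by at most $k$. Under two different pasts, the frozen function has laws that can be coupled as $X,X'$ with $\mathbb P(X\ne X')\le2\psi(k)$. By Cauchy–Schwarz,
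$$
|\mathbb EX-\mathbb EX'|\,\mathbb P(X=X')=\big|\mathbb E\big[((X-\mathbb EX)-(X'-\mathbb EX'))\mathbf 1_{X\ne X'}\big]\big|\le2s(l)\sqrt{2\psi(k)}.
$$
So the conditional mean of the original function is within $w=2k+6\sqrt{\psi(k)}\,s(l)$ of its unconditional mean.

Now take a Lipschitz function of $2l$ observations. Given the past and the first half, it has parameter $s(l)$. Its conditional mean is within $w$ of the function obtained by integrating the second half against its marginal law, and that function is Lipschitz in the first half. Thus
$$
s(2l)^2\le s(l)^2+(s(l)+w)^2\le2(s(l)+w)^2 .
$$
Put $y_j=2^{-j/2}s(2^j)$ and $k=2^{\lfloor j/4\rfloor}$. For large $j$,
$$
y_{j+1}\le\big(1+6\sqrt{\psi(2^{\lfloor j/4\rfloor})}\big)y_j+2^{1-j/4}.
$$
Since $\sum_j\sqrt{\psi(2^j)}<\infty$, the $y_j$ are bounded. ∎

Apply Lemma 6 to $\sup_{f\in\mathcal F_\ell}\sum_i(\mathbb Ef(Z_i)-f(Z_i))$ and to $n\mathcal R_Z(\mathcal F_\ell)$. With probability at least $1-\delta$, both lie within $C\sqrt{n\log(2/\delta)}$ of their means. Theorem 1, applied to $-\mathcal F_\ell$, compares these means. Since $|\mathbb E_\Pi f-\mathbb Ef(Z_i)|\le\mu_i$ for $0\le f\le1$, part (a) follows.

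For part (b), continuity in the weights lets us work with a countable dense set of networks. The ramp loss dominates the misclassification indicator. For every fixed sample, the ramp loss class satisfies
$$
\mathcal R_Z(\mathcal F_\ell)\le\frac4{n^{3/2}}+C\,\frac{\sqrt{\sum_i\|X_i\|_2^2}}{\gamma n}\,T\log(2W)\log n .
$$
This deterministic estimate is established in the proof of Lemma A.8 of Bartlett et al. (2017); see also Lemma 6 of Do et al. (2023). Substituting it into (a) proves (b). ∎

## 4 Discussion and conclusion

The empirical Rademacher complexity of a single φ-mixing trajectory certifies generalization for every bounded loss class. Under polynomial mixing, the factor required is of order $(\log\log n)^2$, and the exponent of the mixing rate affects only the constant. Any deterministic estimate of Rademacher complexity therefore transfers to such data at this cost, whatever the network architecture. Inequality (8) also gives an explicit factor for every rate with $\sum_j\sqrt{\psi(2^j)}<\infty$, after the same splitting into residue classes.

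Optimality here is over all sequences and all classes. The sequences in Theorem 2 have identical marginals but are not stationary, and the functions take values on many scales. We have not determined whether a smaller factor holds for strictly stationary sequences, for binary losses, or for the particular network classes of Theorem 3(b).
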